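# SIGNED-RANK TESTS FOR SPHERICITY WITH AN ESTIMATED CENTER: THE SPECIAL ROLE OF WILCOXON SCORES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signed-rank tests for sphericity of Hallin and Paindaveine are distribution-free about a known center. About an estimated center, they have been justified under finite Fisher information for location. We ask which of them remain valid without that assumption. The dimension $k\ge2$ is fixed, the center is estimated by the spatial median, and the scores are absolutely continuous with a growth condition that the usual ones satisfy. We show that the Wilcoxon test is then the only one with correct asymptotic size at every spherical density. For each nonaffine score, the null rejection probability has upper limit one at a Baire-generic radial density. For nonaffine $C^2$ scores vanishing at zero, such as Spearman's, validity holds at all radial densities in $L^{3/2}$, and this exponent cannot be lowered. For van der Waerden, Student and power scores, finite Fisher information can be replaced by a weaker condition involving no derivative of the density. That condition just fails at the uniform distribution on a ball, and there the van der Waerden test is not valid: its limit law is a mixture of noncentral chi-squares.

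## 1. Introduction.

1.1. *The cost of estimating the center.* Hallin and Paindaveine [4], hereafter HP, test sphericity by combining the directions of the observations with the ranks of their distances to the center. When the center is known, every choice of scores gives a test that is valid at every spherical density. Scores can then be chosen on grounds of power alone, and the van der Waerden scores stand out because they Pitman-dominate the Gaussian test [5].

The center is rarely known, and HP recommend the spatial median. Their Section 4.4 justifies the substitution by Le Cam's third lemma, for a discretized estimator and under their Assumption (A1) of finite Fisher information for location. The asymptotic linearity results of [3] also assume finite information. This raises a question: *is there a score for which the test, centered at the spatial median, is still valid at every spherical density?*

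There is exactly one, up to a constant factor, in the class of Assumption (K) below. It is the Wilcoxon score. Two mechanisms rule out the others.

The first involves thin shells. Suppose that the observations with radial quantiles in $[u,u+\varepsilon]$ lie in a shell thinner than the centering error. Their ranks then record only the cosine $T$ of their angle with that error. Their scores become $K(u+\varepsilon H(-T))$, where $H$ is the distribution function of $T$, and the statistic measures the correlation of these scores with $T^2$. For affine $K$, the score is a constant plus an odd function of $T$, so the correlation vanishes. No other $K$ has this property for all $u$ and $\varepsilon$.

The second mechanism involves mass very close to the center. It affects the signs and rules out the affine scores with $K(0)\ne0$, including the sign test.

Failure is not confined to artificial densities. The van der Waerden test has the wrong asymptotic size at the uniform distribution on a ball. For $k\ge3$, it rejects with probability tending to one at the projection onto $\mathbb R^k$ of the uniform distribution on the unit sphere of $\mathbb R^{k+1}$. These examples violate (A1), so they do not contradict HP.

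Splitting a statistic with an estimated parameter into a stochastic term and a drift is classical; see Randles [7] and van der Vaart and Wellner [9]. For signs alone, the effect of an estimated center was studied by Dürre, Vogel and Tyler [2] under inverse moment conditions, and by Zou, Peng, Feng and Wang [10] in growing dimension. To our knowledge, the effect on the radial ranks has not been determined outside the finite-information setting.

1.2. *Spherical densities, scores and tests.* Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. copies of a vector $\mathbf X$ in $\mathbb R^k$, $k\ge2$, with spherically symmetric density $f$. We take the true center to be $\mathbf 0$ and write $\mathbf X=d\,\mathbf U$, with $\mathbf U$ uniform on the unit sphere and independent of $d$. The density $g$ of $d$ is an arbitrary element of the set $\mathcal G$ of probability densities on $(0,\infty)$, and $G$ is its distribution function. Testing another null shape $\mathbf V_0$ amounts to working with $\mathbf V_0^{-1/2}\mathbf X_i$.

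For a candidate center $\mathbf t$, let
$$d_{\mathbf t}(\mathbf x):=\|\mathbf x-\mathbf t\|,\qquad \mathbf U_{\mathbf t}(\mathbf x):=\frac{\mathbf x-\mathbf t}{\|\mathbf x-\mathbf t\|},\qquad \mathbf M_{\mathbf t}:=\mathbf U_{\mathbf t}\mathbf U_{\mathbf t}'-\frac1k\mathbf I_k,$$
the last two being set to zero at $\mathbf x=\mathbf t$. Let $R_i(\mathbf t)$ be the rank of $d_{\mathbf t}(\mathbf X_i)$, with ties broken by index. The statistic (4.3) of HP, computed at $\mathbf t$, is
$$Q_K(\mathbf t):=\frac{k(k+2)}{2\int_0^1K^2}\,\|\mathbf S_n(\mathbf t)\|^2,\qquad \mathbf S_n(\mathbf t):=n^{-1/2}\sum_{i=1}^nK\Big(\frac{R_i(\mathbf t)}{n+1}\Big)\mathbf M_{\mathbf t}(\mathbf X_i).$$
The following is assumed throughout.

ASSUMPTION (K). The score $K:[0,1)\to\mathbb R$ is not identically zero, is absolutely continuous on compact subintervals of $[0,1)$, and satisfies $\int_0^1(1-v)^{1/3}|K'(v)|\,dv<\infty$.

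This covers the sign ($K=1$), Wilcoxon ($K(u)=u$), Spearman ($K(u)=u^2$) and other power scores, the Student scores, and the van der Waerden score (the $\chi^2_k$ quantile function). By Proposition 4.1 of HP, $Q_K(\mathbf 0)$ is asymptotically $\chi^2_\nu$, with $\nu:=(k-1)(k+2)/2$.

Unless stated otherwise, $\hat{\boldsymbol\theta}$ is the spatial median, which minimizes $\sum_i\|\mathbf X_i-\mathbf t\|$. Fix $\alpha\in(0,1)$, and let $\alpha_n(K,g)$ be the probability that $Q_K(\hat{\boldsymbol\theta})$ exceeds the upper $\alpha$-quantile of $\chi^2_\nu$. The test is *valid at* $g$ if $\alpha_n(K,g)\to\alpha$. Our positive results establish the stronger property
$$Q_K(\hat{\boldsymbol\theta})-Q_K(\mathbf 0)=o_{\mathrm P}(1).\tag{E}$$
Property (E) extends to contiguous alternatives, so it also preserves local powers.

1.3. *Outline of the paper.* Section 2 reduces the effect of centering to a scalar drift, for every $g\in\mathcal G$. Section 3 characterizes the Wilcoxon test and finds the critical exponent for smooth scores. Section 4 gives a general validity condition and studies the van der Waerden test at its boundary. Proofs are in the Appendix.

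1.4. *Notation.* Matrices carry the Frobenius norm, and $C$ is a constant that may change from line to line. For a unit vector $\mathbf e$ and $\delta>0$, put
$$T:=\mathbf e'\mathbf U,\qquad T_\delta:=\mathbf e'\mathbf U_{\delta\mathbf e}(\mathbf X),\qquad d_\delta:=d_{\delta\mathbf e}(\mathbf X),\qquad L(x):=x^2-1/k.$$
Thus $\mathrm E[L(T)]=\mathrm E[TL(T)]=0$. The distribution function of $T$ is $H$, and that of $d_\delta$ is $F_\delta$ (also written $F_{\mathbf t}$ when $\|\mathbf t\|=\delta$). Both $\xi_\delta:=F_\delta(d_\delta)$ and $\xi_0:=G(d)$ are uniform on $(0,1)$. The triangle inequality gives
$$|d_\delta-d|\le\delta,\qquad \|\mathbf U_{\delta\mathbf e}(\mathbf X)-\mathbf U\|\le2\min(1,\delta/d),\qquad G(d-2\delta)\le\xi_\delta\le G(d+2\delta).\tag{1.1}$$

## 2. An asymptotic representation without regularity.

2.1. *The drift.* The population version of $n^{-1/2}\mathbf S_n(\mathbf t)$ is $\mathbf B(\mathbf t):=\mathrm E[K(F_{\mathbf t}(d_{\mathbf t}))\mathbf M_{\mathbf t}]$. It is traceless and commutes with the orthogonal transformations fixing $\mathbf t$. Hence
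$$\mathbf B(\delta\mathbf e)=\frac k{k-1}\,\beta(\delta)\Big(\mathbf e\mathbf e'-\frac1k\mathbf I_k\Big),\qquad \beta(\delta):=\mathrm E[K(\xi_\delta)L(T_\delta)].$$

PROPOSITION 2.1. (i) *The variable $\sup_{\mathbf t}\|\mathbf S_n(\mathbf t)-n^{1/2}\mathbf B(\mathbf t)\|$ is bounded in probability, uniformly in $n$ and $g\in\mathcal G$.*

(ii) *For every $g\in\mathcal G$ and every consistent estimator $\hat{\boldsymbol\theta}$,*
$$\mathbf S_n(\hat{\boldsymbol\theta})=\mathbf S_n(\mathbf 0)+n^{1/2}\mathbf B(\hat{\boldsymbol\theta})+o_{\mathrm P}(1).$$

PROOF. See Appendix (Section A.1). □

2.2. *Centering at the spatial median.* Define $\gamma$ and $\lambda$ by $\gamma(\delta/d)=-\mathrm E[T_\delta\mid d]$ and $\lambda(\delta/d)=\mathrm E[L(T_\delta)\mid d]$.

The function $\gamma$ is the derivative of the convex function $x\mapsto\mathrm E\|\mathbf U-x\mathbf e\|$. It increases to one, and $\gamma(x)\sim(k-1)x/k$ at zero. The function $\lambda$ is bounded, and near zero it is smooth and even with $\lambda(0)=0$. Thus $|\lambda(x)|\le C\min(1,x^2)$. Also $\lambda(x)\to(k-1)/k$ as $x\to\infty$.

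Put
$$\Gamma(\delta):=\mathrm E[\gamma(\delta/d)],\qquad \Psi(\delta):=\mathrm E[\min(1,\delta/d)].$$
The ratio $\Gamma/\Psi$ lies between two positive constants depending only on $k$. Moreover $\Psi(\delta)\ge\delta\Psi(1)$ for $\delta\le1$.

PROPOSITION 2.2. (i) *For the spatial median, $n^{1/2}\Psi(\|\hat{\boldsymbol\theta}\|)$ is bounded in probability, uniformly in $n$ and $g\in\mathcal G$.*

(ii) *If $\beta(\delta)/\Gamma(\delta)\to c\in\mathbb R$ as $\delta\to0$, then $Q_K(\hat{\boldsymbol\theta})$ converges in law to a noncentral $\chi^2_\nu$ variable with random noncentrality parameter*
$$\frac{k(k+2)\,c^2}{2(k-1)\int_0^1K^2}\;\chi^2_k.\tag{2.1}$$
*If $c=0$, then* (E) *holds. If $c\ne0$, then $\lim_n\alpha_n(K,g)>\alpha$.*

(iii) *If $|\beta(\delta)|/\Gamma(\delta)\to\infty$, then $\alpha_n(K,g)\to1$.*

PROOF. See Appendix (Section A.2). □

## 3. Validity at every spherical density.

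3.1. *A cancellation.* Let
$$\omega_\delta(r):=G(r+2\delta)-G(r-2\delta),\qquad \epsilon_g(\delta):=\sup_{r>0}\{\omega_\delta(r)+G(r)\min(1,\delta/r)\}.$$
Then $\epsilon_g\le2$. Since $G$ is uniformly continuous and $G(0)=0$, we have $\epsilon_g(\delta)\to0$ as $\delta\to0$.

The change in the normalized rank of an observation is of order $\omega_\delta(d)$, which may be far larger than $\delta$. The next lemma shows that this first-order change does not reach the drift.

LEMMA 3.1. *Suppose that $K'$ is Lipschitz with constant $\ell$. Then, with $C$ depending only on $k$,*
$$\big|\beta(\delta)-K(0)\,\mathrm E[\lambda(\delta/d)]\big|\le C\big\{\ell\,\mathrm E[\omega_\delta^2(d)]+\|K'\|_\infty\,\epsilon_g(\delta)\Psi(\delta)\big\}.$$

PROOF. See Appendix (Section A.3). □

3.2. *Characterization of the Wilcoxon test.* We equip $\mathcal G$ with the $L^1$ distance, and call a set *generic* if it contains a countable intersection of dense open sets.

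PROPOSITION 3.1. *Let $K$ satisfy Assumption* (K), *and let $\hat{\boldsymbol\theta}$ be the spatial median.*

(i) *If $K(u)=cu$, then* (E) *holds at every $g\in\mathcal G$.*

(ii) *If $K$ is not affine, then $\sup_g\alpha_n(K,g)\to1$, and $\limsup_n\alpha_n(K,g)=1$ for a generic set of $g\in\mathcal G$.*

(iii) *If $K$ is affine and $K(0)\ne0$, then $\lim_n\alpha_n(K,g)>\alpha$ for $G(r)=1/\log(e+1/r)$.*

(iv) *The statistic $Q_K(\hat{\boldsymbol\theta})$ is bounded in probability uniformly in $n$ and $g$ if and only if $K$ is affine.*

*In particular, the test is valid at every spherical density if and only if it is the Wilcoxon test. The same is true if only a.e. positive densities are considered.*

PROOF. See Appendix (Section A.4). □

By (iv), no fixed enlargement of the critical value protects a nonaffine score against all spherical densities.

3.3. *The critical exponent for smooth scores.* Let $\mathcal G_p:=\mathcal G\cap L^p$, with the distance induced by $\|\cdot\|_1+\|\cdot\|_p$.

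PROPOSITION 3.2. *Let $K\in C^2[0,1]$ be nonaffine with $K(0)=0$, and let $\hat{\boldsymbol\theta}$ be the spatial median.*

(i) *Property* (E) *holds at every $g\in\mathcal G_{3/2}$.*

(ii) *For $1\le p<3/2$, we have $\limsup_n\alpha_n(K,g)=1$ for a generic set of $g\in\mathcal G_p$.*

PROOF. See Appendix (Section A.4). □

## 4. Van der Waerden and other classical scores.

4.1. *A derivative-free condition.* The van der Waerden, Student and power scores all satisfy
$$|K'(v)|\le \frac{C}{v(1-v)}.\tag{4.1}$$

ASSUMPTION (B). The integral $\int g^2/\{G(1-G)\}$, taken over $\{0<G<1\}$, is finite.

PROPOSITION 4.1. *Under Assumptions* (K) *and* (B) *and condition* (4.1), *$\beta(\delta)=o(\delta)$. Consequently,* (E) *holds for every root-$n$ consistent estimator $\hat{\boldsymbol\theta}$, including the spatial median. Assumption* (A1) *of HP implies* (B).

PROOF. See Appendix (Section A.5). □

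Assumption (B) allows $g$ to be discontinuous or unbounded, and the estimator need not be discretized.

4.2. *The boundary case.* Consider the Pearson type II densities
$$f(\mathbf x)\propto(1-\|\mathbf x\|^2)^{a-1}I[\|\mathbf x\|<1],\qquad a>0.$$
Fisher information for location is finite only for $a>2$, whereas (B) holds exactly for $a>1$. The case $a=1$ is the uniform distribution on the ball, and $a=1/2$ is the projection mentioned in Section 1.1. For $\sigma>-1$, define
$$\Lambda(\sigma):=\mathrm E[(\sigma-T)_+^a],\qquad \Delta(\sigma):=\mathrm E[L(T)(\sigma-T)_+^a],\qquad I_a:=\int_{-1}^\infty\Delta\,d\log\Lambda .$$

PROPOSITION 4.2. *Let $K$ be the van der Waerden score, $\hat{\boldsymbol\theta}$ the spatial median and $f$ as above.*

(i) *If $a>1$, then* (E) *holds.*

(ii) *If $a=1$, the limit law of $Q_K(\hat{\boldsymbol\theta})$ is that of Proposition* 2.2(ii), *with $c=2kI_1>0$. The asymptotic size therefore exceeds $\alpha$.*

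(iii) *If $a<1$ and $k\ge3$, then $\alpha_n(K,g)\to1$.*

PROOF. See Appendix (Section A.5). □

For $k=3$, $T$ is uniform on $[-1,1]$. With $a=1$, we have $\Lambda=(1+\sigma)^2/4$ and $\Delta=(1-\sigma^2)^2/24$ on that interval, and $\Delta=0$ beyond it. Hence $I_1=1/9$, and (2.1) equals $\chi^2_3/9$. The limit law is $\chi^2_{5+2N}$, with $\mathrm P[N=j]=\binom{j+1/2}{j}0.9^{3/2}\,0.1^j$. At nominal level $0.05$, the asymptotic size is about $0.065$.

## 5. Final comments.

With an estimated center, the choice of scores involves a trade-off between power and validity. The price of the Wilcoxon test is moderate. By Table 2 of HP, its efficiency at the normal is $0.844$ for $k=2$ and $0.970$ for $k=10$, against $1$ for the van der Waerden test.

Three limitations should be noted. The convergence in Proposition 3.1(i) is for each fixed $g$ and is not claimed to be uniform. The negative results concern the spatial median, and an estimator that exploits thin shells could behave differently. Proposition 4.2 does not cover the case $k=2$, $a<1$.

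## APPENDIX

**A.1. Proof of Proposition 2.1.** Let $\mathbb G_n$ be the empirical process, and let $\mathbf h_{\mathbf t,s}:=\mathbf M_{\mathbf t}I[d_{\mathbf t}>s]$. Let $\mathcal F$ consist of the entries of the $\mathbf h_{\mathbf t,s}$, the indicators $I[d_{\mathbf t}>s]$ and the coordinates of the $\mathbf U_{\mathbf t}$. These functions are bounded by one and semialgebraic in $(\mathbf x,\mathbf t,s)$. Hence $\mathcal F$ is a VC-subgraph class, and it is Donsker ([8], Chapters 2.5 and 2.6).

For such a class, Corollary 5.1 of [1] gives, for $0<\tau\le1$ and with $C$ free of the underlying law,
$$\mathrm E\sup_{h\in\mathcal F:\,\mathrm Eh^2\le\tau}|\mathbb G_nh|\le C\big\{(\tau\log(e/\tau))^{1/2}+n^{-1/2}\log(e/\tau)\big\}.$$
For $\tau\ge1/n$, this is at most $C\tau^{1/2}\log(e/\tau)$. Summing over dyadic values of $\tau$ shows that
$$W_n:=\sup_{h\in\mathcal F}\frac{|\mathbb G_nh|}{\max(\mathrm Eh^2,1/n)^{2/5}}$$
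has expectation bounded uniformly in $n$ and $g$.

Let $\kappa$ be the signed measure on $[0,1)$ with mass $K(0)$ at zero and density $K'$ elsewhere. Then $\mathbf S_n(\mathbf t)=\int\mathbf S_n(\mathbf t,v)\,\kappa(dv)$ and $\mathbf B(\mathbf t)=\int\mathbf C_{\mathbf t}(v)\,\kappa(dv)$, where
$$\mathbf S_n(\mathbf t,v):=n^{-1/2}\sum_i\mathbf M_{\mathbf t}(\mathbf X_i)I[R_i(\mathbf t)>(n+1)v],\qquad \mathbf C_{\mathbf t}(v):=\mathrm E\big[\mathbf M_{\mathbf t}I[F_{\mathbf t}(d_{\mathbf t})>v]\big].$$
The function $\mathbf C_{\mathbf t}$ is 1-Lipschitz and vanishes at $v=1$. Also $\mathbf C_{\mathbf 0}=\mathbf 0$.

(i) For $v<n/(n+1)$, let $\hat s=\hat s(\mathbf t,v)$ be the $\lfloor(n+1)v\rfloor$th smallest of the $d_{\mathbf t}(\mathbf X_i)$, with $\hat s=0$ if that index is zero. Put $\hat v:=F_{\mathbf t}(\hat s)$. Almost surely, no sphere contains $k+2$ observations. Therefore, uniformly in $(\mathbf t,v)$,
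$$\begin{aligned}\mathbf S_n(\mathbf t,v)&=\mathbb G_n\mathbf h_{\mathbf t,\hat s}+n^{1/2}\mathbf C_{\mathbf t}(\hat v)+O(n^{-1/2}),\\ n^{1/2}(\hat v-v)&=\mathbb G_nI[d_{\mathbf t}>\hat s]+O(n^{-1/2}).\end{aligned}\tag{A.1}$$

Set $\tau:=1-v>1/(n+1)$ and $\hat\tau:=\max(1-\hat v,1/n)$. The second line gives $\hat\tau\le C\tau+W_nn^{-1/2}\hat\tau^{2/5}$, whence $\hat\tau^{2/5}\le C(1+W_n)\tau^{1/3}$. Both empirical terms in (A.1) are at most $CW_n\hat\tau^{2/5}$, so
$$\|\mathbf S_n(\mathbf t,v)-n^{1/2}\mathbf C_{\mathbf t}(v)\|\le C(1+W_n)^2(1-v)^{1/3}.\tag{A.2}$$
This also holds for $v\ge n/(n+1)$, where $\mathbf S_n(\mathbf t,v)=\mathbf 0$ and $n^{1/2}\|\mathbf C_{\mathbf t}(v)\|\le(1-v)^{1/2}$. Integration against $|\kappa|$ proves (i).

(ii) By (A.2) and Assumption (K), it suffices to treat $v\in[0,1-\eta]$ for each fixed $\eta>0$. By (A.1), we may work on an event of probability close to one on which $\sup_{\mathbf t,v}|\hat v-v|\le An^{-1/2}$, for a constant $A$.

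If $\|\mathbf t\|=\delta$, the indicators $I[d_{\mathbf t}>s]$ and $I[d>s']$ differ with probability at most $2\epsilon_g(\delta)+|F_{\mathbf t}(s)-G(s')|$. Moreover, $\mathbf M_{\mathbf t}\to\mathbf M_{\mathbf 0}$ in $L^2$ as $\delta\to0$. Asymptotic equicontinuity therefore gives
$$\sup_{v\le1-\eta}\big\|\mathbb G_n\mathbf h_{\hat{\boldsymbol\theta},\hat s(\hat{\boldsymbol\theta},v)}-\mathbb G_n\mathbf h_{\mathbf 0,\hat s(\mathbf 0,v)}\big\|=o_{\mathrm P}(1).$$

It remains to control $n^{1/2}\{\mathbf C_{\mathbf t}(\hat v)-\mathbf C_{\mathbf t}(v)\}$, which vanishes at $v=0$. Let $\mathbf m_{\mathbf t}(v):=\mathrm E[\mathbf M_{\mathbf t}\mid F_{\mathbf t}(d_{\mathbf t})=v]$, so that $d\mathbf C_{\mathbf t}/dv=-\mathbf m_{\mathbf t}$ and $\|\mathbf m_{\mathbf t}\|\le1$. Since $\mathbf M_{\mathbf 0}$ averages to zero over spheres centered at the origin, polar coordinates give
$$\int_0^1\|\mathbf m_{\mathbf t}\|\le\|f(\cdot+\mathbf t)-f\|_1,$$
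which tends to zero with $\mathbf t$. For any $N>0$,
$$\int_0^{1-\eta}n^{1/2}\|\mathbf C_{\mathbf t}(\hat v)-\mathbf C_{\mathbf t}(v)\|\,|K'(v)|\,dv\le2A\Big\{N\int_0^1\|\mathbf m_{\mathbf t}\|+\int_0^{1-\eta}|K'|\,I[|K'|>N]\Big\}.$$
Take $\mathbf t=\hat{\boldsymbol\theta}$, and let $n$ and then $N$ tend to infinity. □

**A.2. Proof of Proposition 2.2.** The observations are a.s. distinct, so the first-order condition for the spatial median gives $\|\sum_i\mathbf U_{\hat{\boldsymbol\theta}}(\mathbf X_i)\|\le1$. Write $\hat{\boldsymbol\theta}=\hat\delta\hat{\mathbf e}$. Since $\mathrm E[\mathbf U_{\delta\mathbf e}]=-\Gamma(\delta)\mathbf e$,
$$n^{1/2}\Gamma(\hat\delta)\hat{\mathbf e}=\mathbb G_n\mathbf U_{\hat{\boldsymbol\theta}}+O(n^{-1/2}).$$
The right-hand side is bounded by $C(1+W_n)$. This proves (i), and also root-$n$ consistency. By equicontinuity, the right-hand side equals $\mathbf Z_n+o_{\mathrm P}(1)$, where $\mathbf Z_n:=n^{-1/2}\sum_i\mathbf U_{\mathbf 0}(\mathbf X_i)$.

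Lemma 4.1 of HP gives
$$\mathbf S_n(\mathbf 0)=n^{-1/2}\sum_iK(G(\|\mathbf X_i\|))\mathbf M_{\mathbf 0}(\mathbf X_i)+o_{\mathrm P}(1).$$
It applies to every $g\in\mathcal G$, because the joint law of $(G(d),\mathbf U)$ does not depend on $g$. Hence $(\mathbf S_n(\mathbf 0),\mathbf Z_n)$ has a Gaussian limit $(\mathbf S,\mathbf Z)$, whose components are independent by parity. The matrix $\mathbf S$ is isotropic on the traceless symmetric matrices, with variance $2\int K^2/\{k(k+2)\}$ in each direction, and $k\|\mathbf Z\|^2\sim\chi^2_k$.

Now
$$n^{1/2}\mathbf B(\hat{\boldsymbol\theta})=\frac k{k-1}\,\frac{\beta(\hat\delta)}{\Gamma(\hat\delta)}\,\{\|\mathbf Z_n\|+o_{\mathrm P}(1)\}\Big(\hat{\mathbf e}\hat{\mathbf e}'-\frac1k\mathbf I_k\Big),$$
where $\hat{\mathbf e}=\mathbf Z_n/\|\mathbf Z_n\|+o_{\mathrm P}(1)$ and the last matrix has squared norm $(k-1)/k$. Parts (ii) and (iii) follow from Proposition 2.1(ii). □

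**A.3. Proof of Lemma 3.1.** For any score, write $\beta=\beta_1+\beta_2$, with
$$\beta_1:=\mathrm E[K(\xi_0)\lambda(\delta/d)],\qquad \beta_2:=\mathrm E[\{K(\xi_\delta)-K(\xi_0)\}L(T_\delta)].\tag{A.3}$$
Since $|K(\xi_0)-K(0)|\le\|K'\|_\infty G(d)$ and $|\lambda(x)|\le C\min(1,x)^2$, the term $\beta_1$ differs from $K(0)\mathrm E[\lambda(\delta/d)]$ by at most $C\|K'\|_\infty\epsilon_g\Psi$.

To bound $\beta_2$, mark an independent copy of $\mathbf X$ by tildes and let
$$\iota:=I[\tilde d_\delta\le d_\delta]-I[\tilde d\le d].$$
Then $\mathrm E[\iota\mid\mathbf X]=\xi_\delta-\xi_0$, and $\iota=0$ unless $|d-\tilde d|\le2\delta$. By Taylor's formula and (1.1), $\beta_2$ differs from $\mathrm E[K'(\xi_0)\,\iota\,L(T_\delta)]$ by at most $\ell\,\mathrm E[\omega_\delta^2(d)]$. At the same cost, we may replace $K'(\xi_0)$ by the symmetric weight $w:=\{K'(\xi_0)+K'(\tilde\xi_0)\}/2$.

Exchanging the two copies changes the sign of $\iota$, so
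$$\mathrm E[w\,\iota\,L(T_\delta)]=\tfrac12\mathrm E\big[w\,\iota\,\{L(T_\delta)-L(\tilde T_\delta)\}\big].$$
It is therefore enough to prove that, when $|d-\tilde d|\le2\delta$,
$$\big|\mathrm E[\iota\{L(T_\delta)-L(\tilde T_\delta)\}\mid d,\tilde d]\big|\le C\min(1,\delta/d).\tag{A.4}$$
Indeed, (A.4) bounds the previous expectation by $C\|K'\|_\infty\mathrm E[\omega_\delta(d)\min(1,\delta/d)]\le C\|K'\|_\infty\epsilon_g\Psi$.

Inequality (A.4) is trivial if $d\le10\delta$. Otherwise, replace $T_\delta,\tilde T_\delta$ by $T,\tilde T$ in the arguments of $L$, at cost $C\delta/d$. The second indicator in $\iota$ then contributes zero. Put
$$Y_\pm:=T\pm\tilde T,\qquad \bar d:=(d+\tilde d)/2,\qquad x:=(d-\tilde d)/\delta\in[-2,2].$$
Then $L(T)-L(\tilde T)=Y_-Y_+$. From $d_\delta^2=d^2-2d\delta T+\delta^2$, we obtain
$$\tilde d_\delta\le d_\delta\iff Y_-\le x-\frac{\delta x}{2\bar d}\,Y_+ .$$
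The map $(T,\tilde T)\mapsto(-\tilde T,-T)$ preserves the joint law, fixes $Y_-$ and changes the sign of $Y_+$. Hence $\mathrm E\big[I[Y_-\le x]\,Y_-Y_+\big]=0$ for every $x$.

The events $\{\tilde d_\delta\le d_\delta\}$ and $\{Y_-\le x\}$ differ only if $|Y_--x|\le2\delta/\bar d$. The density $q$ of $Y_-$ is bounded for $k\ge3$. For $k=2$, it is the convolution of two arcsine densities, which is bounded apart from a logarithmic singularity at zero. In both cases $|y|q(y)$ is bounded, so
$$\mathrm E\big[|Y_-Y_+|\,I[|Y_--x|\le2\delta/\bar d]\big]\le C\delta/\bar d.$$
This proves (A.4). □

**A.4. Proofs of Propositions 3.1 and 3.2.**

*Positive statements.* For $K(u)=cu$, Lemma 3.1 gives $\beta=o(\Psi)$, and Proposition 2.2(ii) yields Proposition 3.1(i).

For any affine $K$, the lemma gives $|\beta|\le C\Psi$ uniformly in $g$. With Propositions 2.1(i) and 2.2(i), this proves the "if" part of Proposition 3.1(iv).

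For Proposition 3.2(i), partition $(0,\infty)$ into intervals $J_j$ of length $2\delta$. By Hölder's inequality,
$$\mathrm E[\omega_\delta^2(d)]\le9\sum_j\Big(\int_{J_j}g\Big)^3\le18\delta\sum_j\Big(\int_{J_j}g^{3/2}\Big)^2=o(\delta).$$
Lemma 3.1 again gives $\beta=o(\Psi)$.

*Mass near the center.* The function $G(r)=1/\log(e+1/r)$ is slowly varying at zero. Let $h$ be bounded, with $h(x)=O(x)$ at zero and a limit $h(\infty)$ at infinity. We claim that $\mathrm E[h(\delta/d)]/G(\delta)\to h(\infty)$.

For fixed $N$, the event $\{d\le\delta/N\}$ has probability $(1+o(1))G(\delta)$, and $\{\delta/N<d\le N\delta\}$ has probability $o(G(\delta))$. By Karamata's theorem,
$$\mathrm E\big[(\delta/d)I[d>N\delta]\big]\le\delta\int_{N\delta}^\infty G(r)r^{-2}\,dr\sim G(\delta)/N.$$
Letting $N\to\infty$ proves the claim. Applied to $\lambda$ and $\gamma$, together with Lemma 3.1, it gives $\beta/\Gamma\to K(0)(k-1)/k$ for affine $K$. Proposition 3.1(iii) follows from Proposition 2.2(ii).

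*Shells that a nonaffine score detects.* Define
$$\tau(u,\varepsilon):=\mathrm E[K(u+\varepsilon H(T))L(T)],\qquad h_k:=\mathrm E[(H(T)-\tfrac12)^2L(T)].$$
The constant $h_k$ is the covariance of two strictly increasing functions of $|T|$, so it is positive.

If $K$ is not affine, there are intervals $[u,u+\varepsilon]\subset(0,1)$, with $\varepsilon$ arbitrarily small, such that $\tau(u,\varepsilon)\ne0$. Otherwise $\tau$ would vanish for all small $\varepsilon$, and the same would hold for every mollification $K_*$ of $K$ on its domain. But for $K_*$, Taylor's formula gives $\tau(u-\varepsilon/2,\varepsilon)=\frac12\varepsilon^2h_kK_*''(u)+o(\varepsilon^2)$. All mollifications would be affine, and so would $K$.

*Inserting a shell.* Let $g_0$ be a bounded density supported in $[r_1,r_2]\subset(0,\infty)$. Such densities are dense in $\mathcal G$ and in $\mathcal G_p$. Remove the mass of $g_0$ lying between its quantiles of orders $u$ and $u+\varepsilon$. This leaves a gap of length at least $\varepsilon/\|g_0\|_\infty$. Spread the removed mass uniformly over an interval of length $\eta_n:=n^{-1/2-\rho}$ in the middle of the gap, where $0<\rho<1/6$. Call the result $g_n$. We use two choices.

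(a) For Proposition 3.1, $u$ and $\varepsilon$ are fixed, with $\tau(u,\varepsilon)\ne0$. Then $\|g_n-g_0\|_1\le2\varepsilon$.

(b) For Proposition 3.2, $u$ is fixed with $K''(u)\ne0$, and $\varepsilon:=n^{-1/6+\rho}$. The inserted part has $p$th power integral $\varepsilon^p\eta_n^{1-p}=n^{p/3-1/2+\rho(2p-1)}$. Since $p<3/2$, we can choose $\rho$ so small that $g_n\to g_0$ in $\mathcal G_p$.

In both cases, $\|\hat{\boldsymbol\theta}\|$ is of exact order $n^{-1/2}$ in probability under $g_n$. The upper bound follows from Proposition 2.2(i) and $d\le r_2$. The lower bound follows from $\|\mathbf Z_n\|\le n^{-1/2}+2n^{1/2}\|\hat{\boldsymbol\theta}\|/r_1$, a consequence of (1.1).

Let $\delta=\delta_n$ be any sequence of exact order $n^{-1/2}$, and compute $\beta(\delta)$ under $g_n$. We have $\eta_n=o(\delta)$ and $\delta=o(\varepsilon)$. Off the shell, $|\xi_\delta-\xi_0|\le4\delta\|g_0\|_\infty$. On the shell, $d_\delta=r_0-\delta T+o(\delta)$ uniformly, where $r_0$ is its midpoint. Therefore, on the shell,
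$$\xi_\delta=u+\varepsilon\{H(-T)+o(1)\},\qquad T_\delta=T+o(1).$$

In case (a), the contribution from outside the shell tends to zero. Indeed, $K(\xi_\delta)$ has a fixed integrable law, and $T$ is independent of $\xi_0$. Hence $\beta(\delta)\to\varepsilon\,\tau(u,\varepsilon)\ne0$.

In case (b), write $K$ as its tangent at $u$ plus a remainder. The tangent contributes $O(\Psi(\delta))=O(\delta)$, by Lemma 3.1. The remainder is Lipschitz, so its contribution from outside the shell is $O(\delta)$. The shell gives the leading term:
$$\beta(\delta)=\tfrac12K''(u)h_k\,\varepsilon^3(1+o(1))+O(\delta),\qquad \varepsilon^3=n^{-1/2+3\rho}.$$

In both cases $n^{1/2}|\beta(\delta_n)|\to\infty$. By Proposition 2.1(i), $Q_K(\hat{\boldsymbol\theta})\to\infty$ in probability under $g_n$. This proves that $\sup_g\alpha_n(K,g)\to1$, and also the "only if" part of Proposition 3.1(iv).

*Genericity.* For fixed $n$, the map $g\mapsto\alpha_n(K,g)$ is Lipschitz in $L^1$. The sets
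$$\{g:\ \alpha_n(K,g)>1-1/N\text{ for some }n\ge N\},\qquad N=1,2,\dots,$$
are therefore open. By the construction above, they are dense in $\mathcal G$ in case (a) and in $\mathcal G_p$ in case (b). On their intersection, $\limsup_n\alpha_n(K,g)=1$.

Finally, the densities whose zero set in $(0,N)$ has measure less than $1/N$ also form a dense open set. Since $\mathcal G$ is complete, Baire's theorem provides counterexamples that are a.e. positive. The density in Proposition 3.1(iii) is positive as well. □

**A.5. Proofs of Propositions 4.1 and 4.2.** We use the decomposition (A.3), in which
$$\beta_2=\int_0^1D_\delta(v)K'(v)\,dv,\qquad D_\delta(v):=\mathrm E\big[\{I[\xi_\delta>v]-I[\xi_0>v]\}L(T_\delta)\big].$$
Almost every $v$ is of the form $G(r)$ with $G'(r)=g(r)>0$. Fix such an $r$.

Since $\xi_\delta$ and $\xi_0$ have the same law, the events $\{\xi_\delta\le v<\xi_0\}$ and $\{\xi_0\le v<\xi_\delta\}$ have the same probability, say $\pi_\delta(r)$. By (1.1),
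$$|D_\delta(v)|\le2\pi_\delta(r)\le2\min\{G(r+2\delta)-G(r),\ G(r)-G(r-2\delta)\}.\tag{A.5}$$

Let $s$ solve $F_\delta(s)=v$, so that $|s-r|\le\delta$. If $r\ge4\delta$, the event $\{d_\delta>s\}$ equals $\{d>\varrho\}$, where
$$\varrho:=\delta T+\{s^2-\delta^2(1-T^2)\}^{1/2}=s+\delta T+O(\delta^2/r),\qquad |\varrho-r|\le2\delta.$$
Replacing $L(T_\delta)$ by $L(T)$ on the event where the two indicators differ gives
$$D_\delta(v)=-\mathrm E[L(T)\{G(\varrho)-G(r)\}]+O(\delta\,\pi_\delta(r)/r).\tag{A.6}$$

PROOF OF PROPOSITION 4.1. Hardy's inequality, applied to $G^{1/2}$, gives $\mathrm E[1/d]=\int Gr^{-2}\le\int g^2/G<\infty$. Since $K$ is integrable and is bounded near zero, $\mathrm E[|K(\xi_0)|/d]<\infty$. Dominated convergence then gives $\beta_1=o(\delta)$.

By (A.6) and differentiability of $G$ at $r$,
$$D_\delta(v)=-g(r)\,\mathrm E[L(T)(s-r+\delta T)]+o(\delta)=o(\delta).$$
Let $\phi:=g/\{G(1-G)\}^{1/2}$, which is in $L^2$ by (B). In (A.5), use the first increment when $G(r)\ge1/2$ and the second otherwise. On the corresponding interval, $G(1-G)$ does not exceed its value at $r$. With (4.1), we obtain
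$$\delta^{-1}|D_\delta(G(r))K'(G(r))|\,g(r)\le C\phi(r)\,\delta^{-1}\int_{r-2\delta}^{r+2\delta}\phi.$$
The right-hand side converges in $L^1(dr)$, so the generalized dominated convergence theorem gives $\beta_2=o(\delta)$. Property (E) follows from Proposition 2.1(ii).

Under (A1), $f^{1/2}$ belongs to $W^{1,2}(\mathbb R^k)$. Hence $\mathrm E[d^{-3/2}]<\infty$, by Hardy's inequality if $k\ge3$ and by Sobolev embedding if $k=2$. Now $g'/g$ is the sum of $(k-1)/r$ and a function in $L^2(g)$, so it belongs to $L^{3/2}(g)$. The density $g$ vanishes at $0$ and at $\infty$, and Hölder's inequality gives $g\le C\min(G,1-G)^{1/3}$. The integral in (B) is thus at most $C\int_0^1\{v(1-v)\}^{-2/3}dv<\infty$. □

PROOF OF PROPOSITION 4.2. We have $1-G(1-t)\sim At^a$ as $t\to0$, for some $A>0$, with $A=k$ when $a=1$. Assumption (B) holds for $a>1$, which proves (i).

Let $a\le1$. We first show that
$$\beta(\delta)/\delta^a\to2AI_a.\tag{A.7}$$
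The previous proof shows that $\beta_1$, and the part of $\beta_2$ coming from $r\le1/2$, are $o(\delta)$. Write $r=1-t$ with $t\le1/2$. Then $g(r)\le Ct^{a-1}$ and $|g'(r)|\le Ct^{a-2}$. The $\chi^2_k$ hazard rate tends to $1/2$, so $K'(v)\sim2/(1-v)$ as $v\to1$. In particular, $K'(G(r))g(r)\le C/t$.

For $t\ge5\delta$, a second-order expansion in (A.6) gives $|D_\delta|\le C\delta^2t^{a-2}$. For $N\ge5$, the range $t\ge N\delta$ therefore contributes at most $CN^{a-2}\delta^a$ to $\beta_2$.

In the range $t\le N\delta$, put $1-v=A\delta^ay$ and $s=1-\delta\sigma_\delta$. The quantities $\sigma_\delta$ are bounded, and
$$1-G(\varrho)=A\delta^a\{(\sigma_\delta-T)_+^a+o(1)\}.$$
Since $\mathrm E[1-G(\varrho)]=1-v$, we get $\sigma_\delta\to\Lambda^{-1}(y)$. Then (A.6) gives $D_\delta(v)/(A\delta^a)\to\Delta(\Lambda^{-1}(y))$. By (A.5) and (4.1), $D_\delta K'$ is bounded on this range. Its contribution to $\beta_2/\delta^a$ thus converges to
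$$2A\int_0^{N^a}\Delta(\Lambda^{-1}(y))\,\frac{dy}y.$$
As $\Delta(\sigma)=O(\sigma^{a-2})$ at infinity, letting $N\to\infty$ proves (A.7).

It remains to show that $I_a>0$. If $m$ is convex and not affine on $(-1,1)$, its even part is a nonconstant nondecreasing function of $|x|$. Hence $\mathrm E[L(T)m(T)]>0$.

For $a=1$, this gives $\Delta>0$ on $(-1,1)$, while $\Delta=0$ on $[1,\infty)$. Thus $I_1>0$. For the uniform distribution on the ball, $\Gamma(\delta)\sim(k-1)\mathrm E[1/d]\,\delta/k=\delta$. Part (ii) follows from (A.7) and Proposition 2.2(ii).

For $a<1$ and $k\ge3$, the density of $T$ is bounded and log-concave. The function $\Lambda$ is its convolution with $x_+^a$, so it is log-concave by Prékopa's theorem [6]. Hence $\zeta:=\Lambda'/\Lambda$ is positive and nonincreasing, and it tends to zero at infinity. By convexity of $x\mapsto(\sigma-x)_+^{a+1}$,
$$\Theta(\sigma):=\int_{-1}^\sigma\Delta=\frac{\mathrm E[L(T)(\sigma-T)_+^{a+1}]}{a+1}>0\qquad(\sigma>-1).$$
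At $-1$, we have $\Theta\zeta\le(\sigma+1)\Lambda'\to0$. At infinity, $\Theta\zeta=O(\sigma^{a-2})$. Integration by parts gives $I_a=\int\Theta\,d(-\zeta)>0$. Since $\Gamma(\delta)=O(\delta)$, (A.7) shows that $\beta/\Gamma\to\infty$, and Proposition 2.2(iii) completes the proof. □
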